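# Descent on the D-Gap Function with Fixed Parameters for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for a continuous monotone mapping on $\Re^n$ and any nonempty closed convex feasible set, the D-gap function with arbitrary fixed parameters can be driven to its infimum by a method that never increases it. A step requires two projections and an approximate solution of a strongly monotone system of equations. If the variational inequality is solvable and the errors are summable, then the iterates converge to a solution and the D-gap values are $o(1/k)$. Thus the bounded feasible set, the differentiability and the parameter updates in the convergence theorems of Solodov and Tseng can all be dispensed with. For solvable problems with a Lipschitz continuous mapping, $N$ steps can be carried out with $O(N\ln\ln N)$ values of the mapping. We also show that, in dimension $2N+4$, the order $1/N$ after $N$ steps is optimal among deterministic methods that never increase the D-gap function and use, per step, one value of the mapping or of a resolvent with bounded parameter.

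**Keywords:** monotone variational inequalities, D-gap function, descent methods, Douglas–Rachford splitting, complexity

## 1. Introduction

Let $X\subset\Re^n$ be a nonempty closed convex set and let $F:\Re^n\to\Re^n$ be continuous and monotone. We study the variational inequality problem (VI): find $x\in X$ such that
$$F(x)^T(y-x)\ge 0\quad\forall y\in X.$$
Its solution set is denoted by $S$. For $t>0$, put
$$y_t(x):=\mathrm{Proj}_X[x-tF(x)],\qquad g_t(x):=F(x)^T(x-y_t(x))-\frac1{2t}\|x-y_t(x)\|^2 .$$
Then $x\in S$ exactly when $x=y_t(x)$. The function $g_t$ is the regularized-gap function of Auchmuty [1] and Fukushima [9]. For $\alpha>\beta>0$, the *D-gap* function is
$$h_{\alpha,\beta}(x):=g_\alpha(x)-g_\beta(x).\tag{1}$$
It was introduced by Peng [23] and by Yamashita, Taji and Fukushima [31], extending the implicit Lagrangian of Mangasarian and Solodov [21]. It is nonnegative on $\Re^n$ and its zero set is $S$, so it turns VI into an unconstrained minimization problem.

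This problem is not convex. For differentiable $F$, a stationary point solves VI if the Jacobian of $F$ is positive definite there [23, 31], but monotonicity is not enough. In the example
$$n=1,\qquad F(x)=(x-1)^3-1,\qquad X=[0,\infty),\tag{2}$$
taken from [27, 30], the point $x=1$ is stationary for every choice of $\alpha$ and $\beta$, whereas $S=\{2\}$.

Solodov and Tseng [27] dealt with this difficulty by changing the function being minimized. Their two main methods alternate descent on $h_{\alpha,\beta}$ with updates that increase $\alpha$ and decrease $\beta$. For $X$ bounded and $F$ continuously differentiable and monotone, they proved that all cluster points solve VI [27, Theorems 2 and 3]. Their results do not bound the total number of descent steps in this setting. Bigi and Passacantando [3] also use a family of D-gap functions, for equilibrium problems. Another remedy is to apply the D-gap function to a sequence of regularized problems [15, 27]. Li and Ng [17] and Li, Meng and Yang [18] treat nonsmooth and nonmonotone mappings under further conditions connected with error bounds.

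In this paper we show that the function need not be changed at all. Fix any $\alpha>\beta>0$, let $\tau=\sqrt{\alpha\beta}$, and consider the iteration
$$x^{k+1}+\tau F(x^{k+1})=x^k+\tau F(x^k)+\sqrt{\frac\beta\alpha}\left(\frac{\sqrt\alpha\,y_\beta(x^k)+\sqrt\beta\,y_\alpha(x^k)}{\sqrt\alpha+\sqrt\beta}-x^k\right).\tag{3}$$
We prove that $h_{\alpha,\beta}(x^k)$ is nonincreasing and tends to $\inf h_{\alpha,\beta}$, even if VI has no solution. If $S\neq\emptyset$, then the whole sequence converges to a solution and $h_{\alpha,\beta}(x^k)=o(1/k)$, with an explicit $O(1/k)$ bound (Theorem 1). The set $X$ may be unbounded, and $F$ need not be differentiable or Lipschitz continuous. Unlike [27], we prescribe a particular step. Example (2) shows that a gradient step would not do.

Equation (3) may be solved inexactly. For Lipschitz continuous $F$, this gives a method that uses only values of $F$ and projections (Theorem 3). We then prove a lower bound of order $1/N$ after $N$ steps, in dimension $2N+4$, for a class of deterministic descent methods containing (3) (Theorem 4).

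The closest antecedent of (3) is the implicit method of He [10], a form of Douglas–Rachford splitting [20]. Indeed, (3) becomes that splitting in the limit $\alpha\to\beta$. There the projection residual is known to be nonincreasing, and its square is $o(1/k)$ [7, 11]. Computable Lyapunov functions are also known for the extragradient method [5, 29]. In particular, the recent preprint [6] uses the regularized-gap function in this role. These works concern other merit functions. Although $h_{\alpha,\beta}$ lies within constant factors of a squared projection residual, such a comparison does not transfer monotone decrease from one to the other. To our knowledge, the descent property of (3) and the lower bound are new.

Throughout, vectors are columns, $^T$ denotes transpose, and $\|\cdot\|$ is the Euclidean norm. For $y\in X$, the normal cone is $N_X(y)=\{v: v^T(y'-y)\le0\ \forall y'\in X\}$. We write $\ln_+t=\ln\max\{1,t\}$. The parameters $\alpha>\beta>0$ are fixed, $h:=h_{\alpha,\beta}$, and
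$$c:=\alpha-\beta,\qquad \tau:=\sqrt{\alpha\beta},\qquad \kappa:=\sqrt{\frac\beta\alpha}=\frac\beta\tau,\qquad \mu:=\frac{\kappa}{1+\kappa}=\frac{\tau-\beta}{c}.$$

## 2. D-gap function

This section establishes two properties of the step (3). It does not increase $h$ (Lemma 3). It also brings $x+\tau F(x)$ closer to its value at any solution, up to a term that is paid for by the decrease in $h$ (Lemma 4).

For $t>0$, the characterization of the projection gives
$$v_t(x):=\frac{x-y_t(x)}{t}-F(x)\in N_X(y_t(x)).$$
We define the following functions of $x$, omitting the argument when it is clear:
$$a:=v_\beta-v_\alpha,\qquad b:=y_\beta-y_\alpha,\qquad P:=v_\alpha^T(y_\alpha-y_\beta),\qquad Q:=v_\beta^T(y_\beta-y_\alpha).$$
Thus $P\ge0$ and $Q\ge0$. Their sum $e:=P+Q=a^Tb$ is the quantity $e_{\alpha,\beta}$ of [27]. We further define
$$\bar y:=(1-\mu)y_\beta+\mu y_\alpha,\qquad \bar v:=(1-\mu)v_\alpha+\mu v_\beta,$$
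$$r(x):=\frac{x-\bar y(x)}{\tau},\qquad z(x):=x+\tau F(x),\qquad w(x):=x-\frac\beta c\,b(x).$$
With this notation, (3) reads $z(x^{k+1})=z(x^k)-\beta r(x^k)$. The point $w(x)$ results from a step along the direction $y_\alpha-y_\beta$ used in [27, 31].

Monotonicity of $F$ gives
$$\|z(x)-z(x')\|^2\ge\|x-x'\|^2+\tau^2\|F(x)-F(x')\|^2 .\tag{4}$$
Since $F$ is also continuous, $z$ maps $\Re^n$ onto $\Re^n$ by Minty's theorem [22]. Hence (3) has exactly one solution $x^{k+1}$.

**Lemma 1.** *At every $x\in\Re^n$,*
$$x-y_\beta=\frac{\beta b+\tau^2a}{c},\qquad F+v_\alpha=\frac{b+\beta a}{c},\qquad r=\frac{b+\tau a}{c}=F+\bar v,\tag{5}$$
$$h=P+\frac{\|b\|^2+\tau^2\|a\|^2+2\beta e}{2c}=\frac c2\|r\|^2+P-\mu e,\tag{6}$$
$$e\le\frac{c^2}{4\tau}\|r\|^2,\qquad \frac c4\|r\|^2\le h\le\frac c2\|r\|^2+P,\qquad h\ge\frac{c}{2\tau^2}\|x-y_\beta\|^2 .\tag{7}$$

**Proof:** Let $\eta=F+v_\alpha$. Then $x-y_\alpha=\alpha\eta$ and $x-y_\beta=\beta(\eta+a)$, so $b=c\eta-\beta a$. This gives the first two formulas in (5). The third follows from $x-\bar y=(x-y_\beta)+\mu b$, $F+\bar v=\eta+\mu a$ and $\mu c=\tau-\beta$.

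Since $F^Tb=\eta^Tb+P$, the definition (1) yields
$$h=P+\eta^Tb-\frac\alpha2\|\eta\|^2+\frac\beta2\|\eta+a\|^2=P+\frac c2\|\eta\|^2+\frac\beta2\|a\|^2 .$$
Substituting $\eta=(b+\beta a)/c$ proves the first equality in (6). The second follows from $c^2\|r\|^2=\|b\|^2+\tau^2\|a\|^2+2\tau e$.

Next, $c^2\|r\|^2=\|b-\tau a\|^2+4\tau e\ge4\tau e$. Hence $0\le\mu e\le(1-\kappa)c\|r\|^2/4$, and (6) gives the two-sided bound on $h$. Finally, by (5) and (6),
$$\frac{c}{2\tau^2}\|x-y_\beta\|^2=\frac{\kappa^2\|b\|^2+\tau^2\|a\|^2+2\beta e}{2c}\le h.\qquad\square$$

The last inequality in (7) is well known [27, 31]. The next lemma bounds $h(x)$ from above by a separable quadratic function of $x$ and $F(x)$. It replaces the gradient formula in our analysis.

**Lemma 2.** *For any $x\in\Re^n$, any $y,\hat y\in X$ and any $v\in N_X(\hat y)$,*
$$h(x)\le\frac c\alpha\,v^T(\hat y-y)+\frac{c}{2\tau^2}\|x-y\|^2+\frac c2\|F(x)+v\|^2 .\tag{8}$$
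*In particular,*
$$h(x)\le\frac{c}{2\tau^2}\|z(x)-z(x^*)\|^2\quad\forall x^*\in S.\tag{9}$$

**Proof:** Put $\xi=x-y_\alpha$, $\eta=F+v_\beta$, $s=x-y$ and $t=F+v$. Then $x-y_\beta=\beta\eta$, $b=\xi-\beta\eta$ and $F^Tb=\eta^Tb-Q$. So (1) becomes
$$h=-Q+\xi^T\eta-\frac1{2\alpha}\|\xi\|^2-\frac\beta2\|\eta\|^2 .$$
Because $v_\beta\in N_X(y_\beta)$ and $v\in N_X(\hat y)$,
$$(\xi-s)^T(\eta-t)=v_\beta^T(y-y_\alpha)+v^T(y_\alpha-y)\le Q+v^T(\hat y-y).$$
Using this and $-Q\le-(c/\alpha)Q$, we obtain
$$h\le\frac c\alpha v^T(\hat y-y)+\Big[\xi^T\eta-\frac1{2\alpha}\|\xi\|^2-\frac\beta2\|\eta\|^2-\frac c\alpha(\xi-s)^T(\eta-t)\Big].$$
Expanding the squares shows that the bracket equals
$$\frac{c}{2\tau^2}\|s\|^2+\frac c2\|t\|^2-\frac1{2\alpha}\|\xi-\beta\eta-ct\|^2-\frac{c}{2\tau^2}\|\beta\eta-s-\beta t\|^2 .$$
This proves (8). For (9), take $y=\hat y=x^*$ and $v=-F(x^*)$, and use (4). $\square$

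Three more constants will be needed:
$$\sigma:=\frac{1-\kappa}{2},\qquad \delta:=\frac{c(1-\kappa)}{4\kappa\tau^2},\qquad \omega:=\frac{2\beta\tau}{c}.$$
Observe that $\omega\delta=\sigma$.

**Lemma 3.** *If $x,x'\in\Re^n$ satisfy $\|z(x')-z(x)+\beta r(x)\|\le\sigma\|x'-w(x)\|$, then*
$$h(x')\le h(x)-\kappa^2P(x)-\delta\|x'-w(x)\|^2-\frac c\beta\,(x'-x)^T(F(x')-F(x)).\tag{10}$$

**Proof:** Functions without an argument are evaluated at $x$. Let
$$p=x'-x+\frac\beta cb=x'-w,\qquad q=F(x')-F+\frac\beta ca,\qquad M=(x'-x)^T(F(x')-F).$$
By (5),
$$E:=z(x')-z+\beta r=p+\tau q,\qquad x'-y_\beta=p+\frac{\tau^2}{c}a,\qquad F(x')+v_\alpha=q+\frac1cb .$$
Apply (8) at the point $x'$, with $y=y_\beta(x)$, $\hat y=y_\alpha(x)$ and $v=v_\alpha(x)$. Using $c/\alpha=1-\kappa^2$ and (6), we find
$$h(x')\le h-\kappa^2P+\frac{c}{2\tau^2}\big(\|p\|^2+\tau^2\|q\|^2\big)+p^Ta+q^Tb-\frac\beta ce .$$
On the other hand,
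$$M=\Big(p-\frac\beta cb\Big)^T\Big(q-\frac\beta ca\Big)=p^Tq-\frac\beta c\Big(p^Ta+q^Tb-\frac\beta ce\Big).\tag{11}$$
Also, $\|p\|^2+\tau^2\|q\|^2=\|E\|^2-2\tau p^Tq$ and $\tau p^Tq=p^TE-\|p\|^2$. Combining these relations gives
$$h(x')\le h-\kappa^2P-\frac c\beta M-\frac{c}{\tau^2}\Big[\frac{1-\kappa}{\kappa}\big(\|p\|^2-p^TE\big)-\frac12\|E\|^2\Big].$$
Since $\|E\|\le\sigma\|p\|$, we have $p^TE\le\frac12\|p\|^2$ and $\frac12\|E\|^2\le\frac{1-\kappa}{8\kappa}\|p\|^2$. The bracket is therefore at least $\frac{1-\kappa}{4\kappa}\|p\|^2$, which proves (10). $\square$

The last lemma rests on the fact that $\bar v$ is an approximate normal to $X$ at $\bar y$. Averaging of this kind is familiar from the theory of enlargements of monotone operators [4]. Let
$$d:=(1-\mu)^2P+\mu^2Q,\qquad\text{so that}\quad 0\le d\le e.$$

**Lemma 4.** *Let $x,x'\in\Re^n$, $\Delta z=z(x)-z(x')$ and $\Delta r=r(x)-r(x')$. Then*
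$$\|\Delta z-\beta\Delta r\|^2\le\|\Delta z\|^2-\beta(2\tau-\beta)\|\Delta r\|^2+2\beta\big(d(x)+d(x')\big).\tag{12}$$
*Moreover, for every $x^*\in S$,*
$$\|z(x)-\beta r(x)-z(x^*)\|^2\le\|z(x)-z(x^*)\|^2-\omega h(x)+\frac\omega\kappa P(x).\tag{13}$$

**Proof:** For any $y\in X$,
$$\bar v^T(y-\bar y)\le(1-\mu)v_\alpha^T(y_\alpha-\bar y)+\mu v_\beta^T(y_\beta-\bar y)=d .$$
Use this at $x$ with $y=\bar y(x')$ and at $x'$ with $y=\bar y(x)$, and add. Since $\bar y=x-\tau r$ and $\bar v=r-F$, the result is
$$(x-x'-\tau\Delta r)^T\big(\Delta r-F(x)+F(x')\big)\ge-d(x)-d(x').$$
By monotonicity of $F$, it follows that $\Delta r^T\Delta z\ge\tau\|\Delta r\|^2-d(x)-d(x')$. This gives (12).

At $x^*\in S$ we have $r(x^*)=0$ and $d(x^*)=0$. At $x$, (7) yields
$$d=(1-2\mu)P+\mu^2e\le(1-2\mu)P+\frac{(\tau-\beta)^2}{4\tau}\|r\|^2 .$$
Furthermore,
$$\beta(2\tau-\beta)-\frac{\beta(\tau-\beta)^2}{2\tau}=\beta\tau\,\frac{3-\kappa^2}{2}\ge\beta\tau,\qquad 2\beta(1-2\mu)=\omega\,\frac{(1-\kappa)^2}{\kappa}.$$
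So, by (12), the left-hand side of (13) is at most
$$\|z(x)-z(x^*)\|^2-\beta\tau\|r\|^2+\omega\frac{(1-\kappa)^2}{\kappa}P .$$
By (7), $\beta\tau\|r\|^2\ge\omega(h-P)$. Since $1+(1-\kappa)^2/\kappa\le1/\kappa$, (13) follows. $\square$

## 3. Two methods with fixed parameters

Our first method is (3), with allowance for errors and for additional steps of the user's choice.

**Algorithm 1.** *Fix $\alpha>\beta>0$. Select $x^0\in\Re^n$, tolerances $\epsilon^k\in[0,\infty]$, and a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$. For $k=0,1,\ldots$, do the following.*

**Iteration $k$.** *Find $\hat x^k$ such that*
$$\|z(\hat x^k)-z(x^k)+\beta r(x^k)\|\le\min\{\sigma\|\hat x^k-w(x^k)\|,\ \epsilon^k\}.\tag{14}$$
*Let $x^{k+1}$ be $\hat x^k$, or any other point satisfying*
$$h(x^{k+1})\le h(\hat x^k),\qquad \|z(x^{k+1})-z(\hat x^k)\|\le\phi(h(\hat x^k))-\phi(h(x^{k+1})).\tag{15}$$

*Note 1.* The solution of (3) satisfies (14), so the method is well defined. The choice $\epsilon^k\equiv0$, $\phi\equiv0$ gives (3) itself. The subproblem is unconstrained, and $X$ enters it only through the two projections needed to evaluate $h(x^k)$. For affine $F$, it is a linear system with the same matrix at every iteration.

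*Note 2.* The first bound in (14) is a relative error test of the type introduced by Solodov and Svaiter [26]. Condition (15) allows one to try, say, a Gauss–Newton step on $h$, and to keep it if the decrease is large enough for its length. Related safeguards appear in [28, 29].

*Note 3.* In example (2), the iteration (3) moves from the stationary point $1$ to the point $1+s$, where $s+\tau s^3=\beta$. Since $0<s^3<1$, this strictly decreases $h$. In general the decrease need not be strict, because $h$ may be constant on an open set.

**Theorem 1.** *Assume $F$ is continuous and monotone on $\Re^n$ and $X$ is nonempty, closed and convex. Let $\{x^k\}$ be generated by Algorithm 1.*

*(a). The sequence $\{h(x^k)\}$ is nonincreasing and converges to $\inf_{x\in\Re^n}h(x)$. In particular, if $S\ne\emptyset$, then $h(x^k)\to0$ and all cluster points of $\{x^k\}$ lie in $S$.*

*(b). Suppose $S\neq\emptyset$ and $\Gamma:=\sum_k\epsilon^k+\phi(h(x^0))<\infty$. Then $\{x^k\}$ converges to a point of $S$. For any $x^*\in S$ and $D:=\|z(x^0)-z(x^*)\|$,*
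$$\sum_{k=0}^\infty h(x^k)\le\frac{c\,(D+\Gamma)^2}{\kappa^3\tau^2},\qquad h(x^N)\le\frac{c\,(D+\Gamma)^2}{\kappa^3\tau^2\,(N+1)}\quad\forall N\ge0,\tag{16}$$
*and $k\,h(x^k)\to0$.*

*(c). Suppose $X$ is bounded. Then, for any tolerances $\epsilon^k$, the sequence $\{x^k\}$ is bounded and $h(x^k)=O(1/k)$.*

**Proof:** Write $h_k=h(x^k)$, $z^k=z(x^k)$, $r^k=r(x^k)$ and $p^k=\hat x^k-w(x^k)$. Let $M_k=(\hat x^k-x^k)^T(F(\hat x^k)-F(x^k))\ge0$. Lemma 3, (14) and (15) give
$$h_k-h_{k+1}\ge\kappa^2P(x^k)+\delta\|p^k\|^2+\frac c\beta M_k,\tag{17}$$
$$s_k:=\|z^{k+1}-z^k+\beta r^k\|\le\min\{\sigma\|p^k\|,\epsilon^k\}+\phi(h_k)-\phi(h_{k+1}).\tag{18}$$
We shall also use the triangle inequality in the form
$$(\|u'\|^2+A)^{1/2}\le(\|u\|^2+A)^{1/2}+\|u'-u\|\qquad\forall u,u'\in\Re^n,\ A\ge0.\tag{19}$$

(a). By (17), $h_k$ is nonincreasing, so it has a limit $h_\infty\ge0$. Moreover, $M_k\to0$ and $\sum_k\|p^k\|^2<\infty$. By (18), $\sum_ks_k^2<\infty$. Applying the Cauchy–Schwarz inequality to tails of this series gives
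$$\sum_{j<k}s_j=o(\sqrt k).\tag{20}$$

Let $q^k$ be the vector $q$ in the proof of Lemma 3, for $x=x^k$ and $x'=\hat x^k$. Then $\tau\|q^k\|\le(1+\sigma)\|p^k\|\to0$. By (6), $a(x^k)$ and $b(x^k)$ are bounded. Hence (11) and $M_k\to0$ imply $e(x^k)\to0$. Consequently,
$$d(x^k)\to0,\qquad \frac c2\|r^k\|^2\to h_\infty,\tag{21}$$
where the second limit uses (6) and $0\le P\le e$.

Now take any $\tilde x^0\in\Re^n$ and let $\{\tilde x^k\}$ be generated from it by (3). The preceding argument applies to this sequence as well, with a limit $\tilde h_\infty\le h(\tilde x^0)$. It suffices to prove that $h_\infty=\tilde h_\infty$.

Suppose not. Put $\Delta z^k=z^k-z(\tilde x^k)$ and $\Delta r^k=r^k-r(\tilde x^k)$. By (21) for both sequences, $\liminf_k\|\Delta r^k\|>0$ and $d(x^k)+d(\tilde x^k)\to0$. So (12) provides $\gamma>0$ and an index $K$ such that
$$\|\Delta z^k-\beta\Delta r^k\|^2\le\|\Delta z^k\|^2-\gamma\quad\forall k\ge K .$$
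The vector $\Delta z^{k+1}$ is at distance $s_k$ from $\Delta z^k-\beta\Delta r^k$. By (19), the numbers
$$W_k=\big(\|\Delta z^k\|^2+(k-K)\gamma\big)^{1/2},\qquad k\ge K,$$
satisfy $W_{k+1}\le W_k+s_k$. Thus $\sqrt{(k-K)\gamma}\le W_K+\sum_{j<k}s_j$ for all $k\geq K$, contradicting (20). The statement on cluster points follows from the continuity of $h$.

(b). Fix $x^*\in S$ and an index $m\ge0$, and write $z^*=z(x^*)$. For $k\ge m$, let
$$U_k=\Big(\|z^k-z^*\|^2+\frac{\omega}{\kappa^3}h_k+\omega\sum_{j=m}^{k-1}h_j\Big)^{1/2}.$$
From (13) and (17),
$$\|z^k-\beta r^k-z^*\|^2+\frac\omega{\kappa^3}h_{k+1}+\omega h_k\le\|z^k-z^*\|^2+\frac\omega{\kappa^3}h_k .\tag{22}$$
Together with (19), this gives $U_{k+1}\le U_k+s_k$. By (9), $U_m^2\le(1+\kappa^{-2})\|z^m-z^*\|^2$. Hence, for all $N>m$,
$$\Big(\omega\sum_{k=m}^{N-1}h_k\Big)^{1/2}\le\frac{\sqrt2}{\kappa}\|z^m-z^*\|+\sum_{k=m}^{N-1}s_k .\tag{23}$$
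So far we have not used $\Gamma<\infty$.

By (18), $\sum_ks_k\le\Gamma$. Taking $m=0$ in (23) and noting that $2/(\kappa^2\omega)=c/(\kappa^3\tau^2)$, we obtain the first bound in (16). The second bound and $kh_k\to0$ follow because $h_k$ is nonincreasing.

Since $U_{k+1}\le U_k+s_k$ and $\sum_k s_k<\infty$, the sequence $\{U_k\}$ converges. As $\sum_kh_k<\infty$, the sequence $\{\|z^k-z^*\|\}$ converges too, and this holds for every $x^*\in S$. By (4), $\{x^k\}$ is bounded. It has a cluster point $x^\infty$, which lies in $S$ by (a). Then $\|z^k-z(x^\infty)\|$ converges, and by continuity of $z$ its limit is zero. By (4), $x^k\to x^\infty$.

(c). Here $S\ne\emptyset$, since $X$ is compact and convex and $F$ is continuous [8]. The last inequality in (7), together with $h_k\le h_0$, shows that $\{x^k\}$ is bounded. Hence $R:=\sup_k\|z^k-z^*\|<\infty$ for a fixed $x^*\in S$.

Put $A_m=\sqrt{mh_m}$ for $m\geq1$. By (17), (18) and the Cauchy–Schwarz inequality,
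$$\sum_{k=m}^{2m-1}s_k\le\frac{\sigma}{\sqrt\delta}A_m+\phi(h_0).$$
Also $A_{2m}^2\le2\sum_{k=m}^{2m-1}h_k$. Therefore (23) and $\omega\delta=\sigma$ yield
$$A_{2m}\le\sqrt{\frac2\omega}\Big(\frac{\sqrt2R}{\kappa}+\phi(h_0)\Big)+\sqrt{1-\kappa}\,A_m .$$
Thus $A_m$ is bounded along the powers of two. Since $h_k$ is nonincreasing, $h_k=O(1/k)$. $\square$

Under an error bound the convergence is linear, even when the solution is not unique.

**Theorem 2.** *Assume $S\ne\emptyset$ and $F$ is monotone and Lipschitz continuous on $\Re^n$. Let $\{x^k\}$ be generated by (3). Suppose that, for some $C>0$,*
$$\mathrm{dist}(x,S)\le C\|x-y_\beta(x)\|\tag{24}$$
*for all $x$ near $\lim_kx^k$. Then $\{h(x^k)\}$ and $\{x^k\}$ converge R-linearly. In particular, this is so for every solvable VI with $F$ affine and monotone and $X$ polyhedral.*

**Proof:** Let $V_k=\mathrm{dist}(z^k,z(S))^2+\omega\kappa^{-3}h_k$. Taking the infimum over $x^*\in S$ in (22) gives $V_{k+1}\le V_k-\omega h_k$. By the Lipschitz continuity of $z$, (24) and (7), there is $C'>\omega$ with $V_k\le C'h_k$ for all large $k$. For these $k$ we have $V_{k+1}\le(1-\omega/C')V_k$, so $h_k\to0$ R-linearly. By (4) and (7),
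$$\|x^{k+1}-x^k\|\le\beta\|r^k\|\le2\beta\sqrt{h_k/c},$$
so $\{x^k\}$ converges R-linearly as well.

If $F$ is affine and $X$ is polyhedral, then $x\mapsto x-y_\beta(x)$ is piecewise affine. Its inverse is a polyhedral multifunction, and hence is locally upper Lipschitz at zero by Robinson's theorem [24]. This says that (24) holds whenever $\|x-y_\beta(x)\|$ is small enough. $\square$

Our second method enforces (14) using only values of $F$. It applies the extragradient method [16] to the subproblem, starting at $w(x^k)$.

**Algorithm 2.** *Let $L$ be a Lipschitz constant of $F$ on $\Re^n$ and put $\ell=1+\tau L$. Select $x^0\in\Re^n$ and $\epsilon^k\in(0,\infty]$. For $k=0,1,\ldots$, do the following.*

**Iteration $k$.** *Let $G(u)=z(u)-z(x^k)+\beta r(x^k)$. Starting with $u^0=w(x^k)$, compute*
$$\tilde u^j=u^j-\frac{1}{2\ell}G(u^j),\qquad u^{j+1}=u^j-\frac1{2\ell}G(\tilde u^j),\qquad j=0,1,\ldots$$
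*Let $x^{k+1}=\hat x^k$ be the first $u^j$ that satisfies (14).*

*Note 4.* If $\tau L\le\sigma$ and $\epsilon^k\equiv\infty$, the inner loop can be replaced by the formula
$$x^{k+1}=x^k+\kappa\big(\bar y(x^k)-x^k\big)-\tau\big(F(w(x^k))-F(x^k)\big).$$
Indeed, $G(x^{k+1})=\tau\big(F(x^{k+1})-F(w(x^k))\big)$ in this case, so (14) holds. This explicit method needs two values of $F$ and two projections per step, and Theorem 1(a) and (c) apply to it. One admissible choice is $\alpha=4\beta$ with $8\beta L\le1$.

**Theorem 3.** *Assume $S\neq\emptyset$ and $F$ is monotone and $L$-Lipschitz continuous on $\Re^n$. Then Algorithm 2 is well defined and is an instance of Algorithm 1 with $\phi\equiv0$. Its first $N$ iterations use $2N$ projections. With $D$ as in Theorem 1, the following hold, where the constants in $O(\cdot)$ depend only on $\alpha,\beta,L,D$.*

*(a). If $\epsilon^k=1/((k+1)\ln^2(k+3))$, then Theorem 1(b) applies, and the first $N$ iterations use $O(N\ln\ln N)$ values of $F$.*

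*(b). If $N$ is given and $\epsilon^k=1/N$ for $k<N$, then $h(x^N)\le c(D+1)^2/(\kappa^3\tau^2(N+1))$, and the first $N$ iterations use $O(N)$ values of $F$.*

**Proof:** The mapping $G$ is $\ell$-Lipschitz continuous and strongly monotone with modulus one. Let $u^*$ be its zero. Then
$$\begin{aligned}\|u^{j+1}-u^*\|^2&=\|u^j-u^*\|^2-\frac1\ell G(\tilde u^j)^T(\tilde u^j-u^*)-\|u^j-\tilde u^j\|^2+\frac{\|G(\tilde u^j)-G(u^j)\|^2}{4\ell^2}\\&\le\|u^j-u^*\|^2-\frac1\ell\|\tilde u^j-u^*\|^2-\frac34\|u^j-\tilde u^j\|^2\\&\le\Big(1-\frac3{8\ell}\Big)\|u^j-u^*\|^2 .\end{aligned}$$
Put $t_k=\|u^0-u^*\|$ and $\theta=\exp(-3/(16\ell))$. Then $\|G(u^j)\|\le\ell\theta^jt_k$ and $\|u^j-u^0\|\ge(1-\theta^j)t_k$. So (14) holds as soon as $\ell\theta^j\le\sigma/2$ and $\ell\theta^jt_k\le\epsilon^k$. The number $j_k$ of inner steps therefore satisfies
$$j_k\le1+\frac{16\ell}{3}\Big(\ln\frac{2\ell}{\sigma}+\ln_+\frac{t_k}{\epsilon^k}\Big).\tag{25}$$
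Iteration $k$ uses two projections and at most $2j_k+2$ values of $F$.

In case (a), $\Gamma$ is a finite absolute constant. In case (b), we may regard the sequence as continued by (3) beyond $x^N$, so that $\Gamma=1$. Thus (16) holds in both cases.

By strong monotonicity and (14), $t_k\le\|p^k\|+\|G(\hat x^k)\|\le2\|p^k\|$. Then (17), summation by parts and (16) give
$$\sum_{k<N}(k+1)t_k^2\le\frac4\delta\sum_{k<N}(k+1)(h_k-h_{k+1})\le\frac4\delta\sum_{k<N}h_k\le B:=\frac{4c(D+\Gamma)^2}{\delta\kappa^3\tau^2}.$$
Now
$$\ln_+\frac{t_k}{\epsilon^k}\le\frac12\ln\big(1+N(k+1)t_k^2\big)+\ln_+\frac{1}{\epsilon^k\sqrt{N(k+1)}} .$$
By concavity of the logarithm, the first terms on the right add up, over $k<N$, to at most $\frac N2\ln(1+B)$. In case (a), each second term is at most $2\ln\ln(N+2)$. In case (b), the second terms add up to $\frac12\ln(N^N/N!)\le N/2$. Summing (25) completes the proof. $\square$

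## 4. A lower bound for descent methods

We now ask whether a better step could improve the order $1/N$ in (16) while still guaranteeing descent. Let $X=\Re^n$. Then $h(x)=\frac c2\|F(x)\|^2$ and $r(x)=F(x)$.

Fix $N\geq1$ and a starting point $x^0$. A *resolvent method* is a deterministic rule that, given $x^0,F(x^0),\ldots,x^k,F(x^k)$, selects $\zeta^k\in\Re^n$ and $t^k\in[0,\tau]$. The next iterate $x^{k+1}$ is the solution of
$$x+t^kF(x)=\zeta^k .\tag{26}$$
The rule may depend on $N$ and on the whole history, and $\zeta^k$ is not restricted to any span. The choice $t^k=0$ is an evaluation of $F$ at an arbitrary point.

Let $\mathcal F$ be the class of mappings $F=(I-T)/(2\tau)$, where $T:\Re^n\to\Re^n$ is nonexpansive and has a fixed point. Each such $F$ is monotone and $(1/\tau)$-Lipschitz continuous, and the associated VI is solvable. We say that a resolvent method has the *descent property* if $h(x^{k+1})\le h(x^k)$ for all $k<N$ and all $F\in\mathcal F$. By Theorem 1, the iteration (3) is a resolvent method with this property.

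The proof below uses Kirszbraun's theorem [14]: a nonexpansive mapping from a subset of $\Re^n$ into $\Re^n$ has a nonexpansive extension to all of $\Re^n$. Its use for interpolating operators is standard [25]. A different indistinguishability argument, concerning the safeguarding of Anderson acceleration, appears in [12, Proposition 7.2].

**Theorem 4.** *Let $N\ge1$, $n=2N+4$ and $X=\Re^n$. There is a linear $F\in\mathcal F$, with unique solution $x^*=0$, on which every resolvent method with the descent property, started at any $x^0$, satisfies*
$$h(x^N)\ge\frac{c\,\|z(x^0)-z(x^*)\|^2}{196\,\tau^2N}.\tag{27}$$

**Proof:** Identify $\Re^n$ with $\mathbb C^{N+2}$. Choose $\lambda\in\mathbb C$ with
$$1-|\lambda|^2=\frac1{4N},\qquad|1-\lambda|^2=\frac1{9N}.$$
This is possible because the modulus prescribed by the first equation satisfies $1-|\lambda|\le1/(3\sqrt N)\le1+|\lambda|$. Let $F(x)=(1-\lambda)x/(2\tau)$, and let $x^0,\ldots,x^N$ be the iterates of the method on $F$. Since
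$$h(x)=\frac{c\,\|x\|^2}{72\,\tau^2N},\tag{28}$$
the norms $\|x^k\|$ are nonincreasing.

Fix $k<N$, and put
$$\rho=\|x^k\|,\qquad \theta=\frac{t^k}{2\tau+t^k}\in[0,1/3],\qquad \zeta=(1-\theta)\zeta^k .$$
For a mapping of the form $(I-T)/(2\tau)$, equation (26) is equivalent to $x-\theta T(x)=\zeta$. In particular, $x^{k+1}=\zeta/(1-\theta\lambda)$. Define $u=\zeta/(\bar\lambda-\theta)$, where the denominator is nonzero because $|\lambda|>1/3$. We claim that
$$\|u\|\ge\rho.\tag{29}$$

Suppose $\|u\|<\rho$. The list $x^0,\ldots,x^k,\zeta$ contains at most $N+1$ vectors. So there is $g\in\mathbb C^{N+2}$, orthogonal to their complex span, with
$$(1-\theta^2)\|g\|^2=(1-|\lambda|^2)(\rho^2-\|u\|^2).$$
Set $x'=\bar\lambda u+\theta g$ and $y'=u+g$. Then $x'-\theta y'=\zeta$. For $j\le k$, since $\|x^j\|\ge\rho$,
$$\|x'-x^j\|^2-\|y'-\lambda x^j\|^2=(1-|\lambda|^2)(\|x^j\|^2-\|u\|^2)-(1-\theta^2)\|g\|^2\ge0 .$$
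Hence the assignments $x^j\mapsto\lambda x^j$ $(j\le k)$ and $x'\mapsto y'$ define a nonexpansive mapping on a finite set. Extend it to $\Re^n$ by Kirszbraun's theorem, and then compose with the projection onto a closed ball containing the assigned values. The resulting mapping $T'$ is nonexpansive and takes the assigned values. It has a fixed point by Brouwer's theorem. Thus $F'=(I-T')/(2\tau)$ belongs to $\mathcal F$.

The mapping $F'$ agrees with $F$ at $x^0,\ldots,x^k$, and solutions of (26) are unique. So the method, run on $F'$, generates $x^0,\ldots,x^k$ and then $x'$. However, since $(1-\theta)/(1+\theta)\ge1/2$,
$$\begin{aligned}4\tau^2\|F'(x')\|^2&=|1-\lambda|^2\|u\|^2+(1-\theta)^2\|g\|^2\\&\ge\frac{\|u\|^2}{9N}+\frac{\rho^2-\|u\|^2}{8N}>\frac{\rho^2}{9N}=4\tau^2\|F'(x^k)\|^2 .\end{aligned}$$
This contradicts the descent property and proves (29).

From (29) and $|1-\theta\lambda|\ge1-\theta$ we obtain
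$$\|x^{k+1}\|^2\ge\frac{|\lambda-\theta|^2}{|1-\theta\lambda|^2}\rho^2=\Big(1-\frac{(1-\theta^2)(1-|\lambda|^2)}{|1-\theta\lambda|^2}\Big)\rho^2\ge\Big(1-\frac1{2N}\Big)\|x^k\|^2 .$$
Therefore $\|x^N\|^2\ge\|x^0\|^2/2$. Finally,
$$\|z(x^0)-z(0)\|=\Big|1+\frac{1-\lambda}2\Big|\,\|x^0\|\le\frac76\|x^0\|,$$
and (28) gives (27). $\square$

*Note 5.* Comparing (16) with (27), we see that the iteration (3) is worst-case optimal among resolvent methods with the descent property, up to the factor $196(\alpha/\beta)^{3/2}$. We do not claim that this dependence on $\alpha/\beta$ is sharp.

*Note 6.* The descent property is essential in Theorem 4. The Halpern iteration and the accelerated proximal point method [13, 19] are resolvent methods that achieve $h(x^N)=O(1/N^2)$. By Theorem 4, in high dimension any resolvent method with such a guarantee must sometimes evaluate a point that is worse than its predecessor. The theorem does not cover methods that evaluate trial points and then discard them, as Algorithm 2 does in its inner loop.
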